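# CRANE: Global recovery of nondegenerate objects in Gaussian-beam ptychography with large scan steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present CRANE (Cross-Relation Anchored Numerical Engine), a two-level solver for ptychography with a known, possibly defocused Gaussian beam and a raster step of at least one beam width. An exact linear relation between neighboring diffraction patterns yields a convex quadratic surrogate that needs no initial guess. Minimizing it on small cells in position and frequency leaves one unknown phase per cell, and a coarse Poisson equation determines these phases.

We prove stable global recovery of periodic $n\times n$ objects that satisfy an explicit nondegeneracy condition, provided the probe array contains the tails of the beam. With high probability, any object bounded by one satisfies the condition after a polynomially small random perturbation. For steps up to order $\sqrt{\log n}$ beam widths, the work is then nearly linear in the data size and noise is amplified polynomially. For white-noise objects and steps of $o(\sqrt{\log n})$ beam widths, a dose of $\nu\in[n^\varepsilon,n^{10}]$ photons per pixel gives error $n^{o(1)}\nu^{-1/2}$. If the beam is also focused, the amplification of bounded noise is optimal up to $n^{o(1)}$.

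**Keywords:** phase retrieval · ptychography · multilevel methods · Gaussian beam · Poisson noise

## 1 Introduction

Ptychography reconstructs a complex-valued object from the diffraction intensities produced by a moving probe [2]. The least-squares formulation is nonconvex, and it is usually treated by methods of the PIE family [3] or by multigrid accelerations [1, 4].

The MAGPIE solver of Zhang, Li and Di [1] combines two ideas: replace the misfit by a quadratic surrogate, and use a resolution hierarchy to minimize it. Its analysis gives stationarity of the surrogate iteration and descent of the coarse correction. It leaves open whether such ideas can provably find the object, in a number of sweeps that barely grows with the resolution and the field of view. The regime of interest has one concentrated physical probe and a scan step comparable to its width.

Known guarantees cover other regimes. Chen and Fannjiang [5] prove uniqueness and local convergence for random masks. Lifting methods use unit shifts, special masks, or band limits [6, 7]. For Gaussian windows, lattice samples determine compactly supported signals [8] but not all signals [19]. Grohs and Liehr [9] give a stable algorithm in Gaussian shift-invariant spaces, which have one unknown per two scan positions. The semidefinite method of Jaming and Rathmair [10] treats general one-dimensional signals with connected spectrograms. At noise level $\epsilon$, it uses a step of order $(\log 1/\epsilon)^{-1/2}$ and has error of order $\epsilon^{1/4}$.

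Here we answer the question for Gaussian beams and nondegenerate periodic objects, by changing both the surrogate and the coarse grid. The surrogate is built linearly from the data. The coarse grid has two position axes and two frequency axes. The scan step does not shrink with the accuracy, and each scan position may carry arbitrarily many unknowns. The main results are Theorems 4.2 and 4.3. To our knowledge, they are the first stable, nearly linear-time guarantees for a Gaussian beam in this regime.

Several ingredients have precedents. Shifting a Gaussian applies an exponential filter, a device used for phase retrieval in [11, 12, 13]. Holomorphic extension of intensities is used in [10]. Cross relations come from blind channel identification [14] and appear in vectorial phase retrieval [15]. Synchronization of local phases is used in [6, 16], least-squares phase unwrapping in [17], and bias reduction through independent subsamples in [18]. The central new estimate is Proposition 3.3, which makes the cross relation stable and local in both position and frequency.

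Section 2 fixes the model. Section 3 constructs the surrogate, and Section 4 gives the solver and its guarantees. Section 5 treats random objects and lower bounds. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 2D ptychography with a Gaussian beam

The object $z$ is an $n$-periodic function on $\mathbb Z^2$. The known probe is
$$Q(x)=\sigma^{-1}g(x)e^{i\gamma|x|^2/2},\qquad g(x)=e^{-|x|^2/2\sigma^2},\qquad x\in W=\{-\tfrac m2,\dots,\tfrac m2-1\}^2,$$
where $m\le n$ is even and $\gamma\in\mathbb R$ is the defocus. The scan step is an integer $s$ with $1\le\sigma\le s$ and $2s\mid n$. There are $N=(n/s)^2$ distinct patterns
$$I_r(z)(\omega)=\Big|\sum_{x\in W}Q(x)z(x+r)e^{-i\omega\cdot x}\Big|^2,\qquad r\in s\mathbb Z^2,\quad \omega\in\tfrac{2\pi}m\{0,\dots,m-1\}^2 .$$
For finite vectors, $\|\cdot\|$ denotes the root mean square, and $\operatorname{dist}(u,z)=\min_\theta\|u-e^{i\theta}z\|$. We put
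$$S=s/\sigma,\qquad D=\max(n/s,\sigma).$$

**Noise.** The data $d$ either satisfy $\|d-I(z)\|_\infty\le\epsilon$, or have independent entries $d=\eta\,\mathrm{Poisson}(I(z)/\eta)$ as in [1]. In the second case,
$$\nu=m^2/(\eta\sigma^2)$$
is the mean number of photons that one exposure sends to the pixel at the center of the beam. The whole scan sends $O(\nu)$ photons to each pixel.

**Cost.** We count exact real operations, including elementary functions and binomial draws.

### 2.2 Nondegenerate objects

For $p,\omega\in\mathbb R^2$, define
$$\psi_p(x)=\sigma^{-1}z(x)e^{i\gamma|x|^2/2}g(x-p),\qquad V(p,\omega)=V_z(p,\omega)=\sum_{x\in\mathbb Z^2}\psi_p(x)e^{-i\omega\cdot x}.$$
The untruncated beam centered at $p$ produces the pattern $|V(p,\omega+\gamma p)|^2$.

**Definition 2.1 (Nondegeneracy).** Let $q\ge1$ be an integer, $0<\delta\le1$, and $\Gamma=\{k\in\mathbb Z^2:|k|_\infty\le q\}$. We write $z\in\mathcal Z(q,\delta)$ if, for all $p,\omega\in\mathbb R^2$,
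$$|V(p,\omega)|\le1,\qquad \max_{k\in\Gamma}|V(p+2sk,\omega)|\ge\delta .$$

The first condition fixes units. The second allows zeros, but not a whole lattice patch of near-zeros. Set
$$\lambda=A\big(q^2S^2+\log(n/\delta)\big),\qquad K=\delta^{-1}e^{qS\sqrt\lambda},$$
where $A$ is a large absolute constant. **Through Section 4 we assume**
$$z\in\mathcal Z(q,\delta),\qquad m\ge12\sigma\sqrt\lambda. \tag{2.1}$$

The letters $C,c$ denote absolute constants, which may depend on $A$ only in Section 5. Each of $\lambda,q,S,\log n,e^{q^2S^2},1/\delta$ is at most $K$. Since $nK\le e^{\lambda/A+\lambda/\sqrt A}$, we can fix $A$ so that
$$(nK)^C\le e^{\lambda/10} \tag{2.2}$$
for the finitely many exponents $C$ that occur in the proofs.

### 2.3 The position–frequency grid

Let $P=\lceil\sigma\rceil$. A *cell* is a pair $j=(r,\omega_0)$ with $r\in s\{0,\dots,n/s-1\}^2$ and $\omega_0\in\frac{2\pi}P\{0,\dots,P-1\}^2$. The cells form a four-dimensional box $J$ with nearest-neighbor edges and no wrap-around. Each cell has an entire function on $\mathbb C^2$,
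$$f(\zeta)=\sum_x\psi_r(x)e^{-i\omega_0\cdot x+\zeta\cdot(x-r)/\sigma}.$$
Completing the square gives
$$f(\xi+i\upsilon)=e^{|\xi|^2/2-i\upsilon\cdot r/\sigma}\,V(r+\sigma\xi,\ \omega_0-\upsilon/\sigma). \tag{2.3}$$
Hence, for every $\zeta$,
$$|f(\zeta)|\le e^{|\operatorname{Re}\zeta|^2/2},\qquad \max_{k\in\Gamma}|f(\zeta+2Sk)|\ge\delta. \tag{2.4}$$
For $0\le a\le q+1$, let
$$\Omega_a=\{\zeta:\ |\operatorname{Re}\zeta|_\infty<(2q+2)S+a,\ \ |\operatorname{Im}\zeta|_\infty<(a+1)S\lambda\}.$$
We write $|u|_a$ for the supremum norm on $\Omega_a$ and $\|u\|_{\Omega_a}$ for the $L^2$ norm. Thus $\|u\|_{\Omega_a}\le K^C|u|_a$.

## 3 Surrogate Minimization

Let $\alpha_r(t)=\sum_x\psi_r(x+t)\overline{\psi_r(x)}$. For a Gaussian beam, one pattern encodes the interference between any two beam positions placed symmetrically about it.

**Lemma 3.1 (Interference).** For every cell and every $l\in\mathbb Z^2$,
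$$G_l(\zeta):=f(\zeta)\overline{f(2Sl-\bar\zeta)}=e^{S^2|l|^2}\sum_{t\in\mathbb Z^2}\alpha_{r+sl}(t)\,e^{-i\omega_0\cdot t+(\zeta-Sl)\cdot t/\sigma}. \tag{3.1}$$

To estimate $G_l$ from data, replace $\alpha_r(t)$ by $e^{i\gamma r\cdot t}m^{-2}\sum_\omega d_r(\omega)e^{i\omega\cdot t}$. Keep only $|t|_\infty\le4\sigma\sqrt\lambda$, and take the Taylor polynomial at $0$ of degree $\lfloor\lambda^4\rfloor$. Call the result $\mathcal G_{j,l}[d]$. It is linear in $d$. For arrays $G=(G_l)_{|l|_\infty\le6q}$ of functions, put $\|G\|=\max_l|G_l|_q$.

**Lemma 3.2 (Consistency).**

(a) $\|\mathcal G_j[I(z)]-G\|\le e^{-\lambda}$ in every cell.

(b) For fixed $|l|_\infty\le 6q$ and $\zeta\in\Omega_{q+1}$, the matrix of $d\mapsto(\mathcal G_{j,l}[d](\zeta))_{j\in J}$ has absolute row sums at most $K^C$ and absolute column sums at most $K^C\sigma^2/m^2$.

For $k\in\mathbb Z^2$ and $l\in\Gamma$, define the *cross relation*
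$$(L_Gu)_{k,l}(\zeta)=u(\zeta)\,G_{k+l}(\zeta+2Sk)-u(\zeta+2Sk)\,G_l(\zeta).$$
For $a\le q$, let $\|L_Gu\|_{\Omega_a}^2$ be the sum over $k,l$ of the squared $L^2$ norms on $\Omega_a\cap(\Omega_a-2Sk)$. Only $|k|_\infty\le5q$ contribute. The expression is linear in $G$ and in $u$, and $\|L_Gu\|_{\Omega_a}\le K^C\|G\|\,\|u\|_{\Omega_a}$. For the true array,
$$(L_Gu)_{k,l}(\zeta)=\overline{f(2Sl-\bar\zeta)}\,\big[u(\zeta)f(\zeta+2Sk)-u(\zeta+2Sk)f(\zeta)\big], \tag{3.2}$$
so $L_Gf=0$.

Let $\widehat G=\mathcal G_j[d]$. Since $G_{2k}(2Sk)=|f(2Sk)|^2$, we choose $k^*\in\Gamma$ maximizing $\operatorname{Re}\widehat G_{2k}(2Sk)$ and call $\zeta^*=2Sk^*$ the *anchor*. Let $X$ be the space of polynomials of degree at most $\lambda^4$ that vanish at $\zeta^*$. The surrogate problem is
$$u_j=\operatorname*{argmin}_{u\in1+X}\ \|L_{\widehat G}u\|_{\Omega_1}^2+\tau^2\|u-1\|_{\Omega_1}^2. \tag{3.3}$$

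### 3.1 Properties of the surrogate

By (3.2), $L_G$ also annihilates the product of $f$ with any $2S$-periodic entire function. A nonconstant function of this kind grows exponentially in the frequency directions, so an exponentially small penalty excludes it.

**Proposition 3.3 (Coercivity).** Let $0\le a<q$, and let $\zeta^*\in2S\Gamma$ satisfy $|f(\zeta^*)|\ge\delta/2$. Every entire $h$ with $h(\zeta^*)=0$ obeys
$$|h|_a\le K^C\big(\|L_Gh\|_{\Omega_{a+1}}+e^{-\lambda}\|h\|_{\Omega_{a+1}}\big).$$

For Poisson noise we will reuse the surrogate with fresh data. Define the linear maps
$$B_ay=\operatorname*{argmin}_{h\in X}\ \|L_{\widehat G}h-y\|_{\Omega_{a+1}}^2+\tau^2\|h\|_{\Omega_{a+1}}^2,\qquad T_a[G']u=u-B_aL_{G'}u .$$
Then $u_j=T_0[\widehat G]1$.

**Proposition 3.4 (Local recovery).** Suppose $\|\widehat G-G\|\le\tau$ and $e^{-\lambda}\le\tau\le\delta^2/4$. Then $|f(\zeta^*)|\ge\delta/2$, and some $\phi\in1+X$ satisfies $|\phi-f/f(\zeta^*)|_q\le e^{-\lambda}$. For $0\le a<q$, every array $G'$, every polynomial $u$ and every $h\in X$,
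$$|B_aL_{G'}u|_a\le K^C\|G'\|\,|u|_{a+1}, \tag{3.4}$$
$$|T_a[G']h|_a\le K^C\big(\tau+\|G'-G\|\big)|h|_{a+1}, \tag{3.5}$$
$$|T_a[G']\phi-\phi|_a\le K^C\big(\|G'-G\|+e^{-\lambda}\big). \tag{3.6}$$
In particular, $|u_j-f/f(\zeta^*)|_0\le K^C\tau$.

The lemmas are proved in Appendix A and the propositions in Appendix B.

## 4 CRANE

### 4.1 Construction of the solver

**Fine level.** Let $o_j=(r+2sk^*,\omega_0)$ be the anchor of cell $j$ in the original coordinates, and let $\theta_j=\arg V(o_j)$. Define $\widehat V_j$ by solving (2.3) for $V$, with $(\operatorname{Re}\widehat G_{2k^*}(\zeta^*))^{1/2}u_j$ in place of $f$. Near its cell, $\widehat V_j$ approximates $e^{-i\theta_j}V$.

**Coarse level.** Orient each edge $e=(j,j')$ once. The number $b_e=\arg\widehat V_j(o_{j'})$ approximates $(\nabla\theta)_e=\theta_{j'}-\theta_j$ modulo $2\pi$. Let $\nabla^\dagger$ be the pseudoinverse of the graph gradient $\nabla$.

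**Lemma 4.1 (Coarse correction).**

(a) Suppose $b\equiv\nabla\theta+\beta\pmod{2\pi}$ with $\|\beta\|_\infty<\pi/4$. From $b$ alone, one can compute in $O(|J|)$ operations a real vector $b'=\nabla\theta'+\beta$ with $\theta'\equiv\theta\pmod{2\pi}$.

(b) Every edge vector satisfies $\|\nabla^\dagger\beta\|\le2D\|\beta\|_\infty$.

(c) If $\beta$ is random and centered, with covariance at most $v$ times the identity, then $\mathbb E\|\nabla^\dagger\beta\|^2\le Cv\log n$.

> **Algorithm 1: one pass of CRANE.** Input: data $d$ and regularization constant $\tau$.
>
> 1. In each cell, form $\widehat G$, choose the anchor, and solve (3.3).
> 2. Form $b$ and lift it to $b'$ by Lemma 4.1.
> 3. Solve $\nabla^\top\nabla\hat\theta=\nabla^\top b'$.
> 4. For each detector frequency $\omega\in\omega_0+[0,2\pi/P)^2$, set $\widehat V(r,\omega)=e^{i\hat\theta_j}\widehat V_j(r,\omega)$, where $j=(r,\omega_0)$.
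> 5. For $x\in r+[0,s)^2$, return
> $$\hat z(x)=\frac{\sigma e^{-i\gamma|x|^2/2}}{m^2g(x-r)}\sum_\omega\widehat V(r,\omega)e^{i\omega\cdot x}.$$

Step 3 is a constant-coefficient Neumann problem on a box, the model problem of multigrid. For the operation count we solve it exactly by cosine transforms.

### 4.2 Recovery properties of CRANE

The solver receives $q$, $\delta$ and the noise parameter. Truncating the beam leaves a tiny error after one pass. Repeating the pass on rescaled residuals removes it.

**Theorem 4.2 (Bounded noise).** Assume (2.1). For every $\epsilon>0$ and all data with $\|d-I(z)\|_\infty\le\epsilon$, Algorithm 1 with the refinement of Appendix D returns $\hat z$ with
$$\operatorname{dist}(\hat z,z)\le K^CD\,\epsilon .$$
It is deterministic and uses at most $Nm^2\lambda^C\log(2+1/\epsilon)$ operations.

For noiseless data, $\epsilon$ can be chosen arbitrarily small.

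Independent errors cancel in the coarse solve, but a bias in the edge data could still accumulate across the grid. We reduce this bias by splitting the photons into independent groups.

**Theorem 4.3 (Poisson noise).** Assume (2.1). Algorithm 1 with the edge correction of Appendix E uses at most $Nm^2\lambda^C$ operations. With probability at least $1-1/K$, its output satisfies
$$\operatorname{dist}(\hat z,z)\le K^C\nu^{-1/2}+D\big(K^C\nu^{-1/2}\big)^q+n^{-10}.$$

## 5 Examples

Let $w$ have independent standard complex Gaussian pixels on one period. The results of this section are proved in Appendix F.

**Proposition 5.1 (Random texture).** Let $z=z_0+\varrho w$, with $z_0$ deterministic and $\varrho>0$. Suppose $n\ge2s(2q+1)$ and $M\ge\sup|V_{z_0}|+C\varrho\sqrt{\log n}$. With probability at least $1-2/n$,
$$z/M\in\mathcal Z(q,\delta),\qquad \delta=c(\varrho/M)^2n^{-1/q^2}.$$

Below, CRANE is applied to $d/M^2$ and its output is multiplied by $M$.

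### 5.1 Perturbations of an arbitrary object

**Corollary 5.2.** Let $|z_0|\le1$, $0<\varrho\le1$ and $m\ge C(s+\sigma\sqrt{\log(n/\varrho)})$. With probability at least $1-2/n$, the object $z=z_0+\varrho w$ has the following property. For every $\epsilon>0$ and all noise bounded by $\epsilon$,
$$\operatorname{dist}(\hat z,z)\le(n/\varrho)^Ce^{CS^2}\epsilon,$$
at a cost of $Nm^2(S+\log(n/\varrho))^C\log(2+1/\epsilon)$ operations.

For example, take $\varrho\ge1/n$, $s\asymp\sigma\sqrt{\log n}$, and $m$ a large constant multiple of $s$. Then $O(n^2)$ intensities give polynomially stable recovery in nearly linear time, although neighboring beams overlap only in their tails.

### 5.2 White-noise objects

**Corollary 5.3.** Let $z=w$, $n\to\infty$, $S=o(\sqrt{\log n})$ and $m\ge C\sigma\sqrt{\log n}$. Each of the following holds with probability tending to one.

(a) For every $\epsilon>0$ and all noise bounded by $\epsilon$, the error is at most $n^{o(1)}D\epsilon$.

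(b) For fixed $\varepsilon>0$ and a Poisson dose $n^\varepsilon\le\nu\le n^{10}$, the error is at most $n^{o(1)}\nu^{-1/2}$.

Growth of the noise amplification with the field of view is familiar for local measurements [20]. The second term in $D$ comes from slow modes along the frequency axes.

**Proposition 5.4 (Lower bounds).** In the setting of Corollary 5.3, let $\gamma\in\frac{2\pi}n\mathbb Z$. This includes the focused beam.

(a) Suppose that, with probability tending to one over the object, an estimator has error at most $\kappa\epsilon$ for every $\epsilon$ and all noise bounded by $\epsilon$. Then $\kappa\ge cD/\log n$.

(b) With probability tending to one, there is a starting point from which the full surrogate iteration of [1, Section 3], on noiseless data, needs at least $D^2n^{-o(1)}\ge n^{1-o(1)}$ steps to reach error $1/4$.

## 6 Conclusion

For a known Gaussian beam and a nondegenerate periodic object, ptychography reduces to small linear least-squares problems and a Poisson equation. This gives global recovery at large scan steps, with nearly sharp noise bounds for white-noise objects.

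The results do not prove convergence of MAGPIE itself. They also do not cover the zone-plate probe of [1], because (3.1) uses the Gaussian profile. The constants have not been optimized, and we make no claim about practical speed.

## Appendix A. Proofs for Lemmas 3.1 and 3.2

**Lemma 3.1.** Expand the left side of (3.1) as a double sum over pixels $x,y$. With $x'=(x-r)/\sigma$ and $y'=(y-r)/\sigma$,
$$-\tfrac12|x'|^2-\tfrac12|y'|^2+\zeta\cdot x'+(2Sl-\zeta)\cdot y'$$
equals
$$-\tfrac12|x'-Sl|^2-\tfrac12|y'-Sl|^2+S^2|l|^2+(\zeta-Sl)\cdot(x'-y').$$
Collect the terms with $x-y=t$. ∎

**Taylor errors.** The set $\Omega_{q+1}$ lies in a ball of radius $C\lambda^{3/2}$ about $0$ or $\zeta^*$. On the doubled ball, $f$ and the retained exponentials in (3.1) are bounded by $e^{C\lambda^3}$. By Cauchy's estimate, their Taylor polynomials of degree $\lfloor\lambda^4\rfloor$ have error at most $e^{-3\lambda}$ on $\Omega_{q+1}$.

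**Lemma 3.2(a).** Fourier inversion of $V(x,\cdot)$ gives $|z(x)|\le\sigma$. Therefore
$$|\alpha_r(t)|\le n^Ce^{-|t|^2/4\sigma^2}.$$
By (2.1), truncating the beam changes each intensity by at most $n^Ce^{-18\lambda}$. Detector sampling adds to a retained lag only aliases with $|t|_\infty\ge m/2$, whose total is at most $n^Ce^{-9\lambda}$. The retained weights in (3.1) are at most $K^C$.

The discarded lags contribute at most
$$(nK)^C\sum_{|t|_\infty>4\sigma\sqrt\lambda}e^{-|t|^2/4\sigma^2+CqS|t|/\sigma}\le(nK)^Ce^{-2\lambda}.$$
Adding the Taylor error and using (2.2) proves (a).

**Lemma 3.2(b).** Before Taylor truncation, the coefficient of $d_{r+sl}(\omega)$ is $e^{S^2|l|^2}m^{-2}$ times a product of two geometric sums. For real $x,y$ we have $|e^{x+iy}-1|\ge2e^{x/2}|\sin(y/2)|$. The coefficient is thus at most
$$K^Cm^{-2}\prod_{\iota=1}^2\min\Big(\sigma,\ \big|\sin\tfrac12(\omega-\omega_0+\vartheta)_\iota\big|^{-1}\Big),$$
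where $\vartheta$ depends on neither $\omega$ nor $\omega_0$. Summing one factor over $\omega_\iota$ gives at most $Cm\log m$. Summing it over $\omega_{0,\iota}$ gives at most $C\sigma\log(2\sigma)$. The Taylor errors are negligible by (2.2). ∎

## Appendix B. Proofs for Propositions 3.3 and 3.4

### B.1 Coercivity

Put $E=\|L_Gh\|_{\Omega_{a+1}}$. Let $\Omega'$ be the closed box obtained by moving each face of $\Omega_{a+1}$ inward by $1/2$. It contains $\Omega_a$, and its imaginary half-width is $H=(a+2)S\lambda-\frac12$.

The mean value inequality gives $|h|\le C\|h\|_{\Omega_{a+1}}$ on $\Omega'$. Apply it also to (3.2), and use (2.4) at $-\bar\zeta$ to choose $l$. This yields
$$|h(\zeta)f(\zeta')-h(\zeta')f(\zeta)|\le CE/\delta\qquad(\zeta,\zeta'\in\Omega',\ \ \zeta'-\zeta\in2S\mathbb Z^2). \tag{B.1}$$

**A periodic quotient.** Choose a smooth function $0\le\chi\le1$ of $\operatorname{Re}\zeta$ with $|\nabla\chi|\le C$. Let it equal $1$ for $|\operatorname{Re}\zeta|_\infty\le(2q+1)S$ and vanish for $|\operatorname{Re}\zeta|_\infty\ge(2q+2)S$. Write $\langle F\rangle(\zeta)=\sum_{k\in\mathbb Z^2}F(\zeta+2Sk)$, and set
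$$\mu=\langle\chi\bar fh\rangle\big/\langle\chi|f|^2\rangle .$$
This function is smooth and $2S\mathbb Z^2$-periodic. Its denominator is at least $\delta^2$, by (2.4) applied with $|\operatorname{Re}\zeta|_\infty\le S$.

On $\Omega'$ we have $|f|+|\nabla f|\le K^C$. Multiply the difference in (B.1) by $\chi(\zeta')\overline{f(\zeta')}$ and sum over $\zeta'$. We obtain
$$|h-\mu f|\le K^CE\quad\text{on }\Omega'. \tag{B.2}$$
Since $h$ and $f$ are holomorphic, in each complex variable
$$\bar\partial\mu=\big\langle(h-\mu f)\,\bar\partial(\chi\bar f)\big\rangle\big/\langle\chi|f|^2\rangle .$$
Consequently, for $|\operatorname{Im}\zeta|_\infty\le H$,
$$|\bar\partial\mu|\le K^CE,\qquad|\mu|\le K^C\|h\|_{\Omega_{a+1}}. \tag{B.3}$$

**The quotient is almost constant.** Fix one variable. Apply the Cauchy–Pompeiu formula in the other, on a period rectangle $\Pi$ of height $2H$, with the kernel $\mathsf k(v)=\frac\pi{2S}\cot\frac{\pi v}{2S}$:
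$$\mu(v_0)=\frac1{2\pi i}\int_{\partial\Pi}\mu(v)\mathsf k(v-v_0)\,dv-\frac1\pi\iint_\Pi\bar\partial\mu(v)\,\mathsf k(v-v_0)\,d^2v .$$
The vertical sides cancel by periodicity.

Suppose $|\operatorname{Im}v_0|\le(a+1)S\lambda$. On the horizontal sides, the kernel equals $\mp i\pi/(2S)+O(S^{-1}e^{-\pi\lambda})$. The boundary integral is therefore a constant independent of $v_0$, plus $O(e^{-\lambda}\sup|\mu|)$. Since $\iint_\Pi|\mathsf k(v-v_0)|\,d^2v\le CH$, the area integral is at most $CH\sup|\bar\partial\mu|$.

Changing the two variables in turn and using (B.3) gives
$$|\mu-\mu(\zeta^*)|\le K^C\big(E+e^{-\lambda}\|h\|_{\Omega_{a+1}}\big)\quad\text{on }\Omega_a .$$
Finally, (B.2) at $\zeta^*$ gives $|\mu(\zeta^*)|\le K^CE$. Inserting these two bounds into (B.2) proves the proposition. ∎

### B.2 Local recovery

The choice of anchor gives $|f(\zeta^*)|^2\ge\delta^2-2\tau\ge\delta^2/2$. Let $\phi$ be the Taylor polynomial of $f/f(\zeta^*)$ at $\zeta^*$ of degree $\lfloor\lambda^4\rfloor$. Appendix A gives the required approximation. Also $|\phi|_q\le K^C$ and $\|L_G\phi\|_{\Omega_q}\le K^Ce^{-\lambda}$.

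In the rest of this proof, $L^2$ norms are taken on $\Omega_{a+1}$. Proposition 3.3 and $\|\widehat G-G\|\le\tau$ imply
$$|h|_a\le K^C\big(\|L_{\widehat G}h\|+\tau\|h\|\big),\qquad h\in X. \tag{B.4}$$
Comparing the minimizer $B_ay$ with $0$ gives $\|L_{\widehat G}B_ay\|\le2\|y\|$ and $\tau\|B_ay\|\le\|y\|$. Thus $|B_ay|_a\le K^C\|y\|$. This proves (3.4). It also proves (3.6), because $L_{G'}\phi=L_{G'-G}\phi+L_G\phi$.

Next let $h'=B_aL_{\widehat G}h$. Comparing $h'$ with $h$ gives $\|L_{\widehat G}(h-h')\|\le\tau\|h\|$ and $\|h'\|\le\|h\|$. By (B.4), $|h-h'|_a\le K^C\tau|h|_{a+1}$. Since
$$T_a[G']h=(h-h')-B_aL_{G'-\widehat G}h,$$
(3.5) follows. The last assertion follows by applying $T_0[\widehat G]$ to $1=\phi+(1-\phi)$. ∎

## Appendix C. Proof for Lemma 4.1

Write $b=\nabla\theta+\beta+2\pi\kappa$ with $\kappa$ integer-valued. The sum of $\beta$ around an elementary square has modulus less than $\pi$. Rounding the corresponding sum of $b/2\pi$ therefore gives the sum of $\kappa$.

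Index $J$ by integer coordinates starting at zero. Consider the spanning tree whose edges in direction $\iota$ are those with all earlier coordinates zero. There is an integer function $\varphi$ such that $\kappa'=\kappa-\nabla\varphi$ vanishes on this tree, and $\kappa'$ has the same square sums as $\kappa$.

Every other edge has a positive earlier coordinate. The square obtained by lowering that coordinate contains one lower parallel edge and two edges of an earlier direction. Hence $\kappa'$ can be computed recursively from the square sums. Taking $b'=b-2\pi\kappa'$ proves (a).

Let $L_1=L_2=n/s$ and $L_3=L_4=P$. The eigenvalues of $\nabla^\top\nabla$ are
$$\sum_\iota4\sin^2\frac{\pi k_\iota}{2L_\iota}\ \ge\ 4\sum_\iota\frac{k_\iota^2}{L_\iota^2},\qquad0\le k_\iota<L_\iota .$$
Since $L_\iota\le2D$ and there are at most $4|J|$ edges, (b) follows.

Sum the reciprocals separately over $(k_1,k_2)\ne0$ and $(k_3,k_4)\ne0$. This gives $|J|^{-1}\operatorname{tr}(\nabla^\top\nabla)^\dagger\le C\log n$, which proves (c). ∎

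## Appendix D. Proof for Theorem 4.2

**One pass.** Suppose $\|\widehat G-G\|\le\tau$ in every cell, where $e^{-\lambda}\le\tau\le K^{-C_0}$ and $C_0$ is a large constant. By Proposition 3.4,
$$|\widehat V_j-e^{-i\theta_j}V|\le K^C\tau$$
at all points corresponding to $\Omega_0$. These include the detector frequencies used in step 4 and the anchors of adjacent cells. At every anchor, $|V|\ge K^{-C}$. The edge errors therefore satisfy $\|\beta\|_\infty\le K^C\tau<\pi/4$, and Lemma 4.1(a) applies.

For any edge vector of the form $\nabla\theta'+\beta$, step 3 returns $\theta'+\nabla^\dagger\beta$ up to a constant. With the exact $V$, step 5 returns $z$ up to aliases of size at most $e^{-\lambda}$. Moreover, $g(x-r)\ge e^{-S^2}$ in that step, and each cell contains at most $4m^2/P^2$ detector frequencies. Parseval's identity gives
$$\operatorname{dist}(\hat z,z)\le K^C\big(\tau+\|\nabla^\dagger\beta\|\big). \tag{D.1}$$
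The same calculation gives $\|z\|\le K^C$.

By Lemma 3.2, we may take $\tau=K^C\epsilon+e^{-\lambda}$. If this exceeds $K^{-C_0}$, return zero. In either case, using Lemma 4.1(b),
$$\operatorname{dist}(\hat z,z)\le\kappa(\epsilon+e^{-\lambda}),\qquad\kappa=K^CD. \tag{D.2}$$
Only absolute constants change if the bounds $1$ and $\delta$ in Definition 2.1 are relaxed to $2$ and $\delta/2$, with $\lambda$ and $K$ kept fixed. We choose the constants so that (D.2) covers this larger class.

**Cost.** For each $r$, $l$ and monomial, the Taylor coefficients at all $\omega_0$ come from folding the lags modulo $P$ and applying one FFT. Each problem (3.3) has at most $\lambda^C$ unknowns, and its matrix entries are explicit integrals of polynomials over boxes. Step 3 costs $O(|J|\log|J|)$. Steps 4 and 5 consist of polynomial evaluations and FFTs. The total is at most $Nm^2\lambda^C$.

**Refinement.** If $\epsilon\ge e^{-\lambda}$, then (D.2) proves the theorem. Otherwise, suppose we know $u$ and $E\le e^{-2\lambda/3}$ with $\operatorname{dist}(u,z)\le E$. The first pass supplies $E=2\kappa e^{-\lambda}$.

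For the analysis, rotate $z$ so that $\langle z,u\rangle\ge0$. Put
$$h=z-u,\qquad t=e^{-2\lambda/3}/E\ge1,\qquad v=u+th.$$
Since $I$ is quadratic, the computable data $d'=I(u)+t(d-I(u))$ satisfy
$$d'-I(v)=t\,(d-I(z))-(t^2-t)I(h).$$
Both $\sup|V_h|$ and $\|\sqrt{I(h)}\|_\infty$ are at most $n^C\|h\|$, and $\|th\|\le e^{-2\lambda/3}$. By (2.2), $v$ lies in the larger class and $\|d'-I(v)\|_\infty\le t\epsilon+e^{-\lambda}$. One pass on $d'$ thus gives $y$ with
$$\operatorname{dist}(y,v)\le\kappa(t\epsilon+2e^{-\lambda}).$$

Rotate $y$ so that $\langle y,u\rangle\ge0$. Both $u$ and $v$ are within $e^{-2\lambda/3}$ of $z$, while $\|z\|\ge\delta n^{-C}$. The real number $\langle v,u\rangle$ is therefore at least $\frac12\|v\|\|u\|$. Write $y=e^{i\vartheta}(v+v')$ with $\|v'\|=\operatorname{dist}(y,v)$. Then
$$|e^{i\vartheta}-1|\le2|\langle v',u\rangle|/\langle v,u\rangle\le4\|v'\|/\|v\|,$$
so $\|y-v\|\le5\operatorname{dist}(y,v)$.

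Set $u^+=u+(y-u)/t$. Since $u^+-z=(y-v)/t$,
$$\|u^+-z\|\le5\kappa\epsilon+10\kappa e^{-\lambda/3}E\le5\kappa\epsilon+E/4 .$$
While $E\ge20\kappa\epsilon$, replace $(u,E)$ by $(u^+,E/2)$. This stops after $O(\log(2+1/\epsilon))$ passes, with error at most $20\kappa\epsilon$. ∎

## Appendix E. Proof for Theorem 4.3

If $\nu$ is below a large fixed power of $K$, the output zero satisfies the bound. Otherwise, assign each photon uniformly at random to one of $q^2+1$ groups, and multiply the counts by $(q^2+1)\eta$. This gives independent data sets, each with independent entries, mean $I(z)$, and entrywise variance at most $2(q^2+1)\eta$.

**Local noise.** Let $G'=\mathcal G_j[d']$ for one of these data sets. By Lemma 3.2(b), $G'_l(\zeta)$ is a weighted sum of independent Poisson variables, with variance and largest weight at most $K^C/\nu$. Bernstein's inequality bounds its centered $p$-th moment norm by $pK^C\nu^{-1/2}$.

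The mean value inequality on $\Omega_{q+1}$ and Minkowski's inequality give the same bound for $\|G'-\mathbb EG'\|$. Take $p=2$ and $p=\lambda$, and use Lemma 3.2(a). For a suitable $\tau=K^C\nu^{-1/2}+e^{-\lambda}$,
$$\mathbb E\|G'-G\|^2\le\tau^2,\qquad\mathbb P(\|G'-G\|>\tau)\le e^{-\lambda}. \tag{E.1}$$
Schur's test, Lemma 3.2(b) and the mean value inequality also give, for every data vector $d$,
$$\sum_j\|\mathcal G_j[d]\|^2\le K^C\frac{\sigma^2}{m^2}\sum_{r,\omega}|d_r(\omega)|^2. \tag{E.2}$$

**The edge correction.** Run steps 1 and 2 on the first data set. Except with probability $4n^2e^{-\lambda}\le1/(2K)$, every cell satisfies $\|\widehat G-G\|\le\tau$. Condition on such a data set. This fixes the anchors, $u_j$, $B_a$ and $b'$.

For $e=(j,j')$, let $\zeta_e$ be the coordinate of $o_{j'}$ in cell $j$, and put
$$y_e=\frac{f(\zeta_e)}{f(\zeta^*)\,u_j(\zeta_e)}-1 .$$
Then $|u_j(\zeta_e)|\ge K^{-C}$ and $|y_e|\le K^C\tau$. The error in $b'_e$ is exactly $-\operatorname{Im}\log(1+y_e)$.

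Take $q$ unused data sets, with local arrays $G^{(0)},\dots,G^{(q-1)}$. In each cell compute
$$U_q=1,\qquad U_a=T_a[G^{(a)}]U_{a+1}\quad(a=q-1,\dots,0),\qquad Y_e=\frac{U_0(\zeta_e)}{u_j(\zeta_e)}-1 .$$
Doing this $q$ times gives independent copies $Y_{e,1},\dots,Y_{e,q}$. Add
$$\Delta_e=\operatorname{Im}\sum_{p=1}^q\frac{(-1)^{p+1}}pY_{e,1}\cdots Y_{e,p}$$
to $b'_e$, and continue with steps 3–5. The new edge error is
$$\beta_e=\Delta_e-\operatorname{Im}\log(1+y_e).$$
The cost is still at most $Nm^2\lambda^C$.

**Bias.** Our lower bound on $\nu$ makes each factor $K^C\tau$ below at most $1/2$. Independence, (3.5), (3.6) and (E.1) give
$$\big(\mathbb E|U_a-\phi|_a^2\big)^{1/2}\le K^C\tau\quad(a<q),\qquad\big(\mathbb E|Y_e|^2\big)^{1/2}\le K^C\tau. \tag{E.3}$$
Since $T_a[G']$ is affine in $G'$, we have $\mathbb EU_a=T_a[\mathbb EG^{(a)}]\,\mathbb EU_{a+1}$, where $\|\mathbb EG^{(a)}-G\|\le e^{-\lambda}$. Iterating (3.5) and (3.6) yields
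$$|\mathbb EY_e-y_e|\le(K^C\tau)^q+K^Ce^{-\lambda}.$$
By independence, $\mathbb E\Delta_e$ is the imaginary part of the logarithmic series at $\mathbb EY_e$, truncated at degree $q$. Hence
$$\|\mathbb E\beta\|_\infty\le(K^C\tau)^q+K^Ce^{-\lambda}. \tag{E.4}$$

**Covariance.** Fix all but one of the $q^2$ data sets, say the one used at stage $a$ of copy $p$. Then $\Delta_e$ is an affine function of its local array $G'$. Let $\Lambda_e$ be the norm of the linear part. It is at most $K^C$ times the product of three quantities:

- the norm of $G'\mapsto B_aL_{G'}U_{a+1}$;
- the product of the norms of the subsequent maps $T_{a'}$ on $X$;
- the modulus of the derivative of the truncated series with respect to $Y_{e,p}$.

These depend on disjoint groups of data sets. By (3.4), (3.5), (E.1) and (E.3), their root mean squares are at most $K^C$, $1$ and $2$, respectively. Thus $\mathbb E\Lambda_e^2\le K^C$.

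Let $Z=\sum_ex_e\Delta_e$ with real weights $x_e$. Each cell is the initial vertex of at most four edges. By Cauchy–Schwarz and (E.2), the gradient of $Z$ with respect to the remaining data set has squared Euclidean norm at most
$$K^C\frac{\sigma^2}{m^2}\sum_ex_e^2\Lambda_e^2.$$
The conditional variance of $Z$ is therefore at most $K^C\nu^{-1}\sum_ex_e^2\Lambda_e^2$. The Efron–Stein inequality bounds the variance by the sum of the expected conditional variances, so
$$\operatorname{Var}Z\le K^C\nu^{-1}\sum_ex_e^2 .$$

Apply Lemma 4.1(b) to $\mathbb E\beta$, and apply Lemma 4.1(c) and Markov's inequality to $\beta-\mathbb E\beta$. Except with probability $1/(2K)$,
$$\|\nabla^\dagger\beta\|\le K^C\nu^{-1/2}+2D\|\mathbb E\beta\|_\infty .$$
Insert this and (E.4) into (D.1). By (2.2), the terms containing $e^{-\lambda}$ total at most $n^{-10}$. ∎

## Appendix F. Proofs for Section 5

Formula (2.3) holds at any real base point. Cauchy's estimate therefore shows that $|V|$ is $C\sup|V|$-Lipschitz in the coordinates $(p/\sigma,\sigma\omega)$. All nets below use these coordinates.

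### F.1 Proposition 5.1

We have $|V(p+nk,\omega+\gamma nk)|=|V(p,\omega)|$ for $k\in\mathbb Z^2$. It suffices to consider $p\in[0,n]^2$ and $\omega\in[0,2\pi]^2$.

Each $V_w(p,\omega)$ is Gaussian with variance at most $C$. On a sufficiently fine net of $Cn^2$ points, the maximum of $|V_w|$ is at least half its supremum. Hence $\sup|V_w|\le C\sqrt{\log n}$ with probability at least $1-1/n$. After dividing by $M$, we may assume $M=1$ and $\varrho\le1$.

We claim that the covariance of $(V_w(p+2sk,\omega))_{k\in\Gamma}$ is at least $c$ times the identity. Choose an integer point $x_0$ with $|x_0-p|_\infty\le\sigma/2$, and consider only the pixels $x_0+2s\Gamma$. Their coefficient matrix is $\sigma^{-1}$ times a Kronecker product of two square matrices.

Each factor is a diagonal matrix with entries of modulus at least $e^{-1/8}>0.88$, plus a remainder. Because $2s\mid n$ and $n\ge2s(2q+1)$, the terms in a row or column of the remainder correspond to distinct nonzero multiples of $2s$. This includes the periodic images. Its absolute row and column sums are thus at most
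$$2\sum_{t\ge1}e^{-(2t-1/2)^2/2}<0.66 .$$
Each factor has smallest singular value at least $0.22$. There are at least $\sigma^2/4$ choices of $x_0$, and their pixel sets are disjoint. Adding their covariances proves the claim.

Bounding the Gaussian density now gives, for any mean,
$$\mathbb P\Big(\max_{k\in\Gamma}|V_z(p+2sk,\omega)|\le2\delta\Big)\le(C\delta/\varrho)^{2|\Gamma|}.$$
Use a net of mesh $c\delta$, with $Cn^2\delta^{-4}$ points. Since $2|\Gamma|-4\ge8q^2$ and $|\Gamma|\ge9$, the choice $\delta=c\varrho^2n^{-1/q^2}$ makes the union bound at most $1/n$. The Lipschitz estimate extends the lower bound $\delta$ to all points. ∎

### F.2 Corollaries 5.2 and 5.3

For Corollary 5.2, note that $\sup|V_{z_0}|\le C\sigma$. Take $M=Cn$ and $q=1$. Then $\lambda\le C(S^2+\log(n/\varrho))$ and $K\le e^\lambda$. Apply Theorem 4.2.

For Corollary 5.3, take $M=C\sqrt{\log n}$, and let $q\to\infty$ with $qS=o(\sqrt{\log n})$. Then $\delta=n^{-o(1)}$, $\lambda=(A+o(1))\log n$ and $K=n^{o(1)}$. Part (a) is Theorem 4.2. For part (b), the bound $\nu\ge n^\varepsilon$ gives $D(K^C\nu^{-1/2})^{q-1}\le1$ for large $n$. Apply Theorem 4.3. ∎

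### F.3 Proposition 5.4

If $D=n/s$, set $z'(x)=e^{2\pi ix_1/n}z(x)$. Otherwise, set $z'(x)=e^{-i\gamma x_1}z(x-e_1)$. Then $z'$ is periodic and has the same law as $z$. The normalized inner product $\langle z,z'\rangle$ has second moment $n^{-2}$, and $\|z\|\to1$ in probability. Hence $\operatorname{dist}(z,z')\ge1/2$ with probability tending to one.

The function $|V_{z'}|$ is $|V_z|$ shifted by $2\pi/n$ in frequency or by one pixel in position. Use the Lipschitz estimate, the bound $\sup|V_z|\le C\sqrt{\log n}$, and the truncation bound from Appendix A. They give
$$\big\|\sqrt{I(z')}-\sqrt{I(z)}\big\|_\infty\le\frac{C\sqrt{\log n}}D,\qquad\|I(z')-I(z)\|_\infty\le\frac{C\log n}D .$$
At noise level $\epsilon=C\log n/D$, the same data are admissible for both objects. Thus $2\kappa\epsilon\ge1/2$, which proves (a).

For (b), write $I(u)=|\mathcal Au|^2$ and $\Phi(u)=\frac12\big\||\mathcal Au|-|\mathcal Az|\big\|^2$. The surrogate iteration takes $z^{(t+1)}$ to minimize
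$$\tfrac12\big\|\mathcal Au-|\mathcal Az|\,e^{i\arg\mathcal Az^{(t)}}\big\|^2 .$$
This quadratic dominates $\Phi$ and agrees with it at $z^{(t)}$. By Pythagoras' theorem,
$$\Phi(z^{(t)})-\Phi(z^{(t+1)})\ge\tfrac12\|\mathcal A(z^{(t+1)}-z^{(t)})\|^2 .$$
Every pixel is within $s/\sqrt2$ of a scan position, so $\|\mathcal Ah\|^2\ge e^{-S^2/2}\|h\|^2$.

Start from $z'$, where $\Phi(z')\le C\log n/D^2$. Telescoping and Cauchy–Schwarz give
$$\|z^{(t)}-z'\|\le Ce^{S^2/4}\sqrt{t\log n}\,/D .$$
Reaching error $1/4$ therefore requires $t\ge D^2n^{-o(1)}$. Finally, $D^2\ge n/S=n^{1-o(1)}$. ∎
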